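# A Weierstrass-Type Maximum Principle for Distributed Control of Quasilinear Stochastic Partial Differential Equations with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximum principle, pointwise in time and space, for distributed control of uniformly parabolic stochastic partial differential equations with jumps. The control set is arbitrary. The flux, drift, diffusion and jump coefficients may all depend on the control and, nonlinearly, on the gradient of the state. We assume that they are Lipschitz and $C^1$ in the state and its gradient, with Lipschitz derivative in the gradient, and that the running reward grows at most linearly in the gradient. Under partial information a conditional fourth moment is also needed. In our principle the increment of the Hamiltonian is replaced by a Weierstrass excess, averaged over the solution of a stochastic cell equation. No second order adjoint occurs. Examples show that the uncorrected pointwise principle is false, and that the new condition can exclude a control which satisfies Peng's condition.

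**AMS Subject Classification:** 93E20, 60H15, 49K45.

**Key words:** maximum principle, quasilinear SPDE, jumps, partial information, needle variation, Weierstrass excess.

## 1 Introduction

The purpose of this paper is to obtain a global and pointwise maximum principle for quasilinear stochastic partial differential equations (SPDEs) with jumps under partial information. We start from Theorem 4 of Meyer-Brandis, Menoukeu Pamen, Proske and Binti Salleh [15]. For a convex control set, it states that a critical point of the performance functional makes the Hamiltonian stationary in the control, after integration in space and conditioning. It requires a jump coefficient whose derivatives in the control and in the gradient vanish, deterministic state derivatives of the noise coefficients, spatial smoothness and Malliavin differentiability.

For optimal controls we remove these requirements, working under Lipschitz and parabolicity conditions instead. We also replace stationarity by a comparison with arbitrary control values. The main result, Theorem 6, states that an averaged Weierstrass excess of the Hamiltonian $H$ has nonpositive conditional expectation at almost every $(t,x)$. Under partial information this holds wherever the control increments of the flux $A$ and the diffusion $\sigma$ have a finite conditional fourth moment. For data that are $C^2$ in the gradient variable $\xi$, one limiting case is the explicit inequality

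$$
E\Big[H(v)-H(\widehat u)+\frac12\,\frac{\partial_\xi^2H\,\eta\cdot\eta}{2\,\partial_\xi A\,\eta\cdot\eta-|\partial_\xi\sigma\,\eta|^2}\,|\sigma(v)-\sigma(\widehat u)|^2\;\Big|\;\mathcal E_t\Big]\le0,\qquad \eta\neq0 .
$$

The correction term cannot be omitted. In Section 4.2 the unique optimal control strictly *minimizes* $H$ at every point.

Much work has been done on neighbouring problems. For SPDEs with jumps, conditions based on convex perturbations are proved in [5, 22], and more recently by Qian, Yin, Cao and Zhang [18] and by Liu and Wang [10]. For nonconvex control sets, Peng's principle [17] has been extended to semilinear equations without jumps in [4, 6, 12, 20], using spikes in time and a second order adjoint. For finite dimensional equations with jumps, see Song, Tang and Wu [19] and Ma, Meng and Tang [13]. To our knowledge, no pointwise global principle has been published for controlled noise combined with gradient nonlinearities, even without jumps and with full information. Our condition complements Peng's and is not claimed to imply it. It needs controls that may vary in space, so it does not cover the filtering application of [15].

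The closest ideas come from deterministic control. Corrections caused by a control in the leading term are studied by Lou [11] and Wachsmuth [23]. Nonlinear correctors on the whole space occur in the topological derivatives of Amstutz and Bonnafé [1] and of Gangl and Sturm [7]. Mazari-Fouquer and Nadin [14] localize optimality conditions by oscillating perturbations. In our setting a correction is produced by the noise, even if the leading term is the Laplacian.

The main difficulty is that the adjoint is only square integrable, so it cannot be multiplied by the squared gradient of a variation. We therefore penalize the state equation, following Balakrishnan [2], and apply Stegall's variational principle [21]. In the penalized problem, variations of the state can be cut off to compact support.

Section 2 describes the control problem. Section 3 introduces the cell equation and proves the maximum principle. Section 4 contains an application to harvesting and three examples.

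## 2 Framework

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},P)$ satisfy the usual conditions. Let $B$ be a $d$-dimensional $\mathcal F_t$-Brownian motion and $N$ an $\mathcal F_t$-Poisson random measure with Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. Its compensated measure is $\widetilde N$.

Let $G\subset\mathbb R^n$ be open, and let $V$ be a closed subspace with $H_0^1(G)\subset V\subset H^1(G)$. We put $\langle\operatorname{div}F,h\rangle=-\int_GF\cdot\nabla h\,dx$ for $h\in V$, so that Dirichlet and Neumann conditions are both covered. With $X=(\Gamma,\nabla\Gamma)$, the state equation is

$$
d\Gamma=\big[\operatorname{div}A(X,u)+b(X,u)\big]dt+\sigma(X,u)\cdot dB+\int_{\mathbb R_0}\theta(X,u,z)\,\widetilde N(dt,dz),\tag{2.1}
$$

with a given $\mathcal F_0$-measurable $\Gamma(0)\in L^2(\Omega\times G)$. The coefficients also depend on $(t,x,\omega)$. Their state argument is written $X=(\gamma,\xi)\in\mathbb R\times\mathbb R^n$. In integrands we use predictable versions that are jointly measurable in $x$.

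Let $U$ be a measurable space and $\mathcal E_t\subset\mathcal F_t$ a subfiltration. A $U$-valued $\mathcal E_t$-predictable field $u(t,x)$ is *admissible* if $m(u)\in L^2(\Omega\times[0,T]\times G)$, where $m$ is the growth function of Section 3.2. An admissible control is *optimal* if it maximizes

$$
J(u)=E\Big[\int_0^T\!\!\int_Gf(X,u)\,dx\,dt+\int_Gg(\Gamma(T))\,dx\Big].\tag{2.2}
$$

We write $\iint$ for integration over time and space. Applied to a function of space, $\|\cdot\|$ is the $L^2$ norm.

## 3 A Pointwise Maximum Principle for Quasilinear Equations with Jumps

### 3.1 Some tools

Let $\mathcal Y$ be the Hilbert space of square integrable predictable processes $h=(h_1,h_2,h_3)$ on $[0,T]$ with values in $V^*\times L^2(G;\mathbb R^d)\times L^2(G;L^2(\nu))$. Its dual $\mathcal Y^*$ is the same space with $V$ in place of $V^*$. We call $Z\in L^2(\Omega\times[0,T];V)$ an *Itô process*, and write $dZ=h\in\mathcal Y$, if it is adapted, $E\|Z(0)\|^2<\infty$, and

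$$
dZ=h_1\,dt+h_2\cdot dB+\int h_3\,\widetilde N(dt,dz).
$$

Put $\widetilde Z=(Z,\nabla Z)$ and $\|Z\|_*^2=\sup_tE\|Z(t)\|^2+E\iint|\widetilde Z|^2$. We use three known results.

**(T1) Itô's formula** [9]. An Itô process is càdlàg in $L^2(G)$, and for stopping times $\varsigma\le T$,

$$
E\|Z(\varsigma)\|^2=E\|Z(0)\|^2+E\int_0^\varsigma\big(2\langle h_1,Z\rangle+\|h_2\|^2+\|h_3\|^2\big)dt .
$$

The process need only be given up to $\varsigma$.

**(T2) Well-posedness** [8]. Let $\mathcal C(t,\omega,\cdot)$ be a predictable, uniformly Lipschitz map from $V$ into the above product space, with $\mathcal C(0)\in\mathcal Y$. Suppose that for some $c>0$ the differences $h=\mathcal C(Z)-\mathcal C(Z')$ satisfy

$$
2\langle h_1,Z-Z'\rangle+\|h_2\|^2+\|h_3\|^2\le-c\|Z-Z'\|_V^2+C\|Z-Z'\|^2 .
$$

Then $dZ=\mathcal C(Z)$ has a unique solution for each square integrable $\mathcal F_0$-measurable initial value.

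**(T3) Stegall's principle** ([21]; [3, Chapter 1, Section 4]). Let $\Phi$ be bounded and continuous on a nonempty closed bounded subset of a Hilbert space. Then there are arbitrarily small vectors $\lambda$ such that $\Phi+(\lambda,\cdot)$ attains its maximum on that subset.

### 3.2 Assumptions and the adjoint process

Put $M=(A,\sigma,\theta)$, with values in $\mathbb M=\mathbb R^n\times\mathbb R^d\times L^2(\nu)$. For $F\in\mathbb M$ and $\eta\in\mathbb R^n$ set

$$
[F,\eta]=2F_1\cdot\eta-|F_2|^2-|F_3|^2,\qquad F^\circ=(F_1,F_2,0).
$$

We impose the following conditions, with constants $\kappa,\Lambda>0$.

1. $M,b,f$ are jointly measurable and predictable in $(t,\omega)$, and $g$ is jointly measurable and $\mathcal F_T$-measurable in $\omega$. All are $C^1$ in the state argument.
2. $|\partial_XM|+|\partial_Xb|\le\Lambda$, and $\partial_\xi M,\partial_\xi b,\partial_\xi f$ are $\Lambda$-Lipschitz in $\xi$.
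3. $[M(\gamma,\xi,v)-M(\gamma,\xi',v),\,\xi-\xi']\ge\kappa|\xi-\xi'|^2$.
4. There are $m_T\in L^2(\Omega\times G)$ and a jointly measurable predictable $m(v)=m(t,x,v,\omega)$ such that
$$
|M(0,v)|+|b(0,v)|+|f(0,v)|^{1/2}\le m(v),\qquad |g(0)|^{1/2}\le m_T,
$$
$$
|\partial_\gamma g|\le m_T+\Lambda|\gamma|,\qquad|\partial_Xf|\le m(v)+\Lambda|X|,\qquad|\partial_\xi f|\le m(v)+\Lambda(1+|\gamma|).
$$
Moreover $m(v)\in L^2(\Omega\times[0,T]\times G_0)$ for all $v\in U$ and $G_0\Subset G$.

No continuity in $(t,x,v)$ is assumed. All our energy estimates use the following consequence of Young's inequality:

$$
|F|\le\Lambda|\eta|,\quad[F,\eta]\ge\kappa|\eta|^2\quad\Longrightarrow\quad[F+S,\eta]\ge\tfrac\kappa2|\eta|^2-C|S|^2\quad(S\in\mathbb M).\tag{3.1}
$$

For $e\in\mathcal Y$, let $\Gamma^{u,e}$ solve (2.1) with $e$ added to the right-hand side, and let $J(u,e)$ be the resulting performance. By (3.1) and (T2) this is well defined. With $X=\widetilde\Gamma^{u,e}$, (T1) and Gronwall's lemma give

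$$
\|\Gamma^{u',e'}-\Gamma^{u,e}\|_*^2\le C\|e'-e\|_{\mathcal Y}^2+CE\iint|(M,b)(X,u')-(M,b)(X,u)|^2.\tag{3.2}
$$

The *Hamiltonian* associated with $\pi=(p,q,r)\in\mathcal Y^*$ is

$$
H(X,v)=f(X,v)-\nabla p\cdot A(X,v)+p\,b(X,v)+q\cdot\sigma(X,v)+\int r(z)\theta(X,v,z)\,\nu(dz).
$$

**Lemma 1.** *Let $u$ be admissible, $e\in\mathcal Y$ and $\Gamma=\Gamma^{u,e}$.*

*(i) There is a unique $\pi=\pi^{u,e}\in\mathcal Y^*$ such that, for all Itô processes with $Z(0)=0$,*

$$
\langle\pi,dZ\rangle=E\iint\partial_XH(X,u)\cdot\widetilde Z+E\int_G\partial_\gamma g(\Gamma(T))Z(T)\,dx.\tag{3.3}
$$

*Its norm is at most $C(1+\|m(u)\|_{L^2}+\|e\|_{\mathcal Y})$.*

*(ii) If $Z=\Gamma^{u',e'}-\Gamma$, then $J(u',e')-J(u,e)=\langle\pi,e'-e\rangle+I(Z,u')$, where*

$$
\begin{aligned}
I(Z,u')={}&E\iint\big[H(X+\widetilde Z,u')-H(X,u)-\partial_XH(X,u)\cdot\widetilde Z\big]\\
&+E\int_G\big[g(\Gamma+Z)-g(\Gamma)-\partial_\gamma g(\Gamma)Z\big](T)\,dx .
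\end{aligned}
$$

*Moreover, $\pi$ is the Gâteaux derivative of $J(u,\cdot)$ at $e$.*

*(iii) Suppose that $e_k\to e$, that the measure of $\{u_k\ne u\}$ tends to zero, and that the $m(u_k)$ have a common $L^2$ majorant. Then $J(u_k,e_k)\to J(u,e)$ and $\pi^{u_k,e_k}\to\pi$ in $\mathcal Y^*$.*

**Proof.** (i) Linearize the state equation at $(X,u)$ and add a forcing $h\in\mathcal Y$. By (T2), the solution map $h\mapsto Z^h$ is a bijection onto the Itô processes starting at zero, and $\|Z^h\|_*\le C\|h\|_{\mathcal Y}$. Identity (3.3) is equivalent to

$$
\langle\pi,h\rangle=E\iint\partial_Xf\cdot\widetilde Z^h+E\int_G\partial_\gamma g\,Z^h(T)\,dx ,
$$

which defines $\pi$ and gives the bound.

(ii) Subtracting the state equations gives

$$
\langle\pi,dZ\rangle=E\iint\big[(H-f)(X+\widetilde Z,u')-(H-f)(X,u)\big]+\langle\pi,e'-e\rangle .
$$

Comparison with (3.3) proves the identity. The superposition operators defined by $\partial_XH(\cdot,u)$ and $\partial_\gamma g$ are continuous on $L^2$. Hence $I(Z,u)=o(\|Z\|_*)$, and (3.2) identifies the derivative.

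(iii) The states $\Gamma_k$ converge by (3.2), and so do the performances. Let $Z$ solve the equation linearized at $(X_k,u_k)$ with forcing $h$. With $H$ formed from $\pi$, (3.3) gives

$$
\begin{aligned}
\langle\pi^{u_k,e_k}-\pi,h\rangle={}&E\iint\big[\partial_XH(X_k,u_k)-\partial_XH(X,u)\big]\cdot\widetilde Z\\
&+E\int_G\big[\partial_\gamma g(\Gamma_k(T))-\partial_\gamma g(\Gamma(T))\big]Z(T)\,dx .
\end{aligned}
$$

Both brackets tend to zero in $L^2$, by dominated convergence along subsequences. Since $\|Z\|_*\le C\|h\|_{\mathcal Y}$, the claim follows. ∎

**Remark 2.** Identity (3.3) is the weak form of the usual backward adjoint equation. It also yields Malliavin formulas of the kind used in [15]. For $h\in V$ put

$$
K_h(t)=\int_G\partial_\gamma g\,h\,dx+\int_t^T\!\!\int_G\partial_XH\cdot(h,\nabla h)\,dx\,ds .
$$

Testing with $h$ times a scalar Itô process gives $(p(t),h)=E[K_h(t)\,|\,\mathcal F_t]$. On the Wiener–Poisson space, if the terminal term and the time integrand lie in $\mathbb D_{1,2}$ and $L^2(0,T;\mathbb D_{1,2})$, the duality formulas give

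$$
(q(t),h)=E[D_tK_h(t)\,|\,\mathcal F_t],\qquad(r(t,z),h)=E[D_{t,z}K_h(t)\,|\,\mathcal F_t].
$$

We shall not need this regularity.

### 3.3 A representation of needle variations

Let $O_\rho=\{y\in\mathbb R^n:|y|<\rho\}$, $Q_\rho=(0,\rho^2]\times O_\rho$ and $Q=Q_1$. Let $W$ be the coordinate process on a separate $d$-dimensional Wiener space, with expectation $E_W$.

**Definition 3.** A *pattern* consists of points $v_1,\dots,v_\ell\in U$ and a field $w(\tau,y,W)\in\{0,\dots,\ell\}$ which is predictable for the filtration of $W$ and vanishes outside $Q$. We require $w$ to be deterministic unless $B$ is $\mathcal E_t$-adapted.

Given $(t_0,x_0)$ and $D\in\mathcal E_{t_0}$, put $W^\varepsilon(\tau)=\varepsilon^{-1}(B(t_0+\varepsilon^2\tau)-B(t_0))$. The *needle variation* $u^\varepsilon$ of $u$ equals $v_j$ at $(t_0+\varepsilon^2\tau,x_0+\varepsilon y)$ if $D$ occurs and $w(\tau,y,W^\varepsilon)=j\ge1$. Elsewhere it equals $u$. It is admissible for small $\varepsilon$.

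Fix a pattern and a pair $(u,e)$, with its $X$, $\pi$ and $H$. At a point $(t,x,\omega)$ write $v_0=u(t,x)$ and $X+\eta=(\Gamma,\nabla\Gamma+\eta)$. For $0\le j\le\ell$ define

$$
\begin{aligned}
M_j(\eta)&=M(X+\eta,v_j)-M(X,v_j),\qquad s_j=M(X,v_j)-M(X,v_0),\\
R_j(\eta)&=H(X+\eta,v_j)-H(X,v_0)-\partial_\xi H(X,v_0)\cdot\eta,\\
\Pi&=1+|X|+|p|+|\nabla p|+|q|+|r|+\textstyle\sum_{j=0}^\ell m(v_j).
\end{aligned}
$$

Write $s=(s_j)_j$ and $s^\circ=(s_j^\circ)_j$. The field $\Pi$ is square integrable locally in $x$. Conditions 2 and 4 give $|s|\le C\Pi$, $|R_j(0)|\le C\Pi^2$, $R_0(0)=0$ and

$$
|R_j(\eta)-R_j(\eta')|\le C\Pi|\eta-\eta'|,\qquad|R_0(\eta)-R_0(\eta')|\le C\Pi(|\eta|+|\eta'|)|\eta-\eta'|.\tag{3.4}
$$

With $(t,x,\omega)$ frozen, the *cell equation* for $\varphi(\tau,y)$ on $[0,\infty)\times\mathbb R^n$ is

$$
\begin{aligned}
d\varphi={}&\operatorname{div}_y\big[A(X+\nabla\varphi,v_w)-A(X,v_0)\big]d\tau\\
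&+\big[\sigma(X+\nabla\varphi,v_w)-\sigma(X,v_0)\big]\cdot dW,\qquad\varphi(0)=0 .
\end{aligned}\tag{3.5}
$$

The *averaged excess* is

$$
\mathcal R(t,x)=E_W\int_0^\infty\!\!\int_{\mathbb R^n}\big[H(X+\nabla\varphi,v_w)-H(X,v_0)-\partial_\xi H(X,v_0)\cdot\nabla\varphi\big]dy\,d\tau .\tag{3.6}
$$

We say that $\psi$ *has flux* $F$ if it is an Itô process for $V=H^1(\mathbb R^n)$ on bounded time intervals and

$$
d\psi=\operatorname{div}F_1\,d\tau+F_2\cdot dW+\int F_3\,\mu(d\tau,dz).
$$

Here $W$ may be any Brownian motion, and $\mu$ any multiple of a compensated Poisson measure whose Itô isometry is taken with respect to $d\tau\,\nu(dz)$. Thus $\varphi$ has flux $(M_w(\nabla\varphi)+s_w)^\circ$.

We shall also replace $s$ in this flux by another square integrable $\mathcal F_t$-measurable family $s'$ with $s'_0=0$. The resulting value of $E_W\iint R_w(\nabla\varphi)$ is denoted by $\mathcal R(t,x;s')$. These equations are solved by (T2) on the product of $\Omega$ and Wiener space, which gives measurability in $\omega$.

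Choose smooth cut-offs $\alpha,\zeta$ with values in $[0,1]$ such that $\alpha\in C_c^\infty(O_1)$, $\alpha=1$ on $O_{1/2}$, $\zeta=1$ on $[0,\frac14]$ and $\zeta=0$ on $[1,\infty)$. Put $\alpha_L=\alpha(\cdot/L)$, $\zeta_L=\zeta(\cdot/L^2)$ and

$$
\langle h\rangle_L=\frac{\int\alpha_Lh}{\int\alpha_L},\qquad T_Lh=\alpha_L(h-\langle h\rangle_L),\qquad\psi_L=\zeta_LT_L\psi .
$$

**Lemma 4.** *Let $\psi(0)=0$, and let $\psi$ have a flux satisfying*

$$
|F|\le\Lambda|\nabla\psi|+S,\qquad[F,\nabla\psi]\ge\tfrac\kappa2|\nabla\psi|^2-C_0S^2,
$$

*where $S\ge0$ vanishes outside $Q$ and $\Sigma=E\iint S^2<\infty$. Then*

$$
\sup_\tau E\|\psi(\tau)\|^2+E\iint|\nabla\psi|^2\le C\Sigma .\tag{3.7}
$$

*For $L\ge4$, the process $\psi_L$ has a flux $F_L$ which vanishes outside $Q_L$, and*

$$
E\iint\big(|\nabla\psi_L-\nabla\psi|^2+|F_L-F|^2\big)\le C\Sigma(\log L)^{-1/2}.\tag{3.8}
$$

*The constant depends only on $n,\kappa,\Lambda,C_0$.*

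**Proof.** Formula (T1) gives (3.7). It also shows that $a(\tau)=E\|\psi(\tau)\|^2$ is nonincreasing on $[1,\infty)$, and that $E\int_\rho^\infty\|\nabla\psi\|^2d\tau\le Ca(\rho)$ for $\rho\ge1$.

Apply (T1) to $\varrho\psi$, where $\varrho=\min(|y|,i)$. The term containing $\nabla\varrho$ is bounded by

$$
4\varrho|\psi||F_1|\le\tfrac\kappa4\varrho^2|\nabla\psi|^2+C\psi^2+CS^2 .
$$

Letting $i\to\infty$ we obtain

$$
E\big\||y|\psi(\tau)\big\|^2+E\int_0^\tau\big\||y|\nabla\psi\big\|^2\le C\Sigma(1+\tau).\tag{3.9}
$$

Since $n\|\psi\|^2\le2\||y|\psi\|\,\|\nabla\psi\|$, it follows that $a(\tau)^2\le C\Sigma(1+\tau)E\|\nabla\psi(\tau)\|^2$. Divide by $1+\tau$ and integrate over $[1,\rho]$. By monotonicity, $a(\rho)^2\log\rho\le C\Sigma^2$ for $\rho\ge2$. Using (3.9) on $\{\tau\le\rho,\ |y|\ge\rho\}$, we conclude that

$$
a(\rho)+E\iint_{Q_\rho^c}\big(|\nabla\psi|^2+|F|^2\big)\le C\Sigma(\log\rho)^{-1/2},\qquad\rho\ge2.\tag{3.10}
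$$

Splitting the time integral at $L$ also gives

$$
L^{-2}\int_0^{L^2}a(\tau)\,d\tau\le C\Sigma(\log L)^{-1/2}.\tag{3.11}
$$

The operator $T_L$ is symmetric on $L^2$ and bounded on $H^1$. The drift of $\psi_L$, tested against $h\in H^1$, is therefore

$$
-(\zeta_L\alpha_LF_1,\nabla h)+\Big\{\zeta_L'(\psi,T_Lh)-\zeta_L\big(F_1,(h-\langle h\rangle_L)\nabla\alpha_L\big)\Big\}.
$$

By Poincaré's inequality on $O_L$, the braces are bounded by

$$
C1_{\{\tau\le L^2\}}\big(L^{-1}\|\psi\|+\|F_1\|_{L^2(O_{L/2}^c)}\big)\|\nabla h\|_{L^2(O_L)}.
$$

By the Riesz theorem they equal $-(F',\nabla h)$, where $F'$ is supported in $O_L$ and satisfies the corresponding norm bound. The field $F'$ is predictable, being a bounded linear function of $(\zeta_L'\psi,\zeta_LF_1)$. Hence $\psi_L$ has flux

$$
F_L=\big(\zeta_L\alpha_LF_1+F',\ \zeta_LT_LF_2,\ \zeta_LT_LF_3\big).
$$

In (3.8), the terms with factor $1-\zeta_L\alpha_L$ vanish on $Q_{L/2}$ and are bounded by (3.10). The field $F'$ and the term $\zeta_L(\psi-\langle\psi\rangle_L)\nabla\alpha_L$ are bounded by (3.10) and (3.11). Only $\zeta_L\alpha_L\langle F_i\rangle_L$, $i=2,3$, remain. Splitting $F_i$ into its parts inside and outside $Q_{\sqrt L}$ gives

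$$
E\iint|\alpha_L\langle F_i\rangle_L|^2\le CL^{-n/2}E\iint|F|^2+CE\iint_{Q_{\sqrt L}^c}|F|^2 .
$$

Now (3.7) and (3.10) finish the proof. ∎

Let $\|\cdot\|_W$ be the $L^2$ norm in $(W,\tau,y)$. By (3.4), any two fields $\eta,\eta'$ satisfy

$$
E_W\iint|R_w(\eta)-R_w(\eta')|\le C\Pi\big(1+\|\eta\|_W+\|\eta'\|_W\big)\|\eta-\eta'\|_W.\tag{3.12}
$$

Lemma 4 gives $\|\nabla\varphi\|_W\le C|s'^\circ|$. So the integral defining the excess converges absolutely, and

$$
|\mathcal R(t,x;s')|\le C\big(\Pi^2+\Pi|s'^\circ|^2\big).\tag{3.13}
$$

The next result realizes the excess by a compactly supported variation of the state, at the price of a small forcing.

**Proposition 5.** *Fix $(u,e)$ and a pattern. For almost every $(t_0,x_0)$ the following holds. Let $D\in\mathcal E_{t_0}$, let $s'$ be as above with $E[1_D|s'^\circ|^4]<\infty$, and let $\delta>0$. Then there are $e^\varepsilon\in\mathcal Y$ such that $Z^\varepsilon=\Gamma^{u^\varepsilon,e^\varepsilon}-\Gamma^{u,e}$ satisfies*

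$$
\limsup_{\varepsilon\to0}\varepsilon^{-n-2}\|e^\varepsilon-e\|_{\mathcal Y}^2\le CE\big[1_D|s'-s(t_0,x_0)|^2\big]+\delta,\tag{3.14}
$$

$$
\limsup_{\varepsilon\to0}\Big|\varepsilon^{-n-2}I(Z^\varepsilon,u^\varepsilon)-E\big[1_D\mathcal R(t_0,x_0;s')\big]\Big|\le\delta.\tag{3.15}
$$

*The constant $C$ depends only on $n$.*

**Proof.** *Step 1: choice of the point.* On $M_j,R_j,s,\Pi$, a superscript $0$ means evaluation at $(t_0,x_0)$. A superscript $\varepsilon$ means evaluation at $(t_0+\varepsilon^2\tau,x_0+\varepsilon y)$ if this point lies in $(0,T)\times G$, and at $(t_0,x_0)$ otherwise. For almost every $(t_0,x_0)$ and all $\rho,j$,

$$
\begin{gathered}
|\Pi^\varepsilon-\Pi^0|+|s^\varepsilon-s^0|+\sup_{|\eta|\le\rho}|M_j^\varepsilon(\eta)-M_j^0(\eta)|\to0\quad\text{in }L^2(\Omega\times Q_\rho),\\
\sup_{|\eta|\le\rho}|R_j^\varepsilon(\eta)-R_j^0(\eta)|\to0\quad\text{in }L^1(\Omega\times Q_\rho).
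\end{gathered}\tag{3.16}
$$

For fixed rational $\eta$, this is Lebesgue's differentiation theorem on parabolic cylinders for functions with values in $L^2(\Omega)$ or $L^1(\Omega)$. Finite nets and the Lipschitz bounds give the suprema. Fix such a point.

*Step 2: construction.* Replace $s'$ by $1_Ds'$. Let $\psi=\psi^\varepsilon$ start at zero and have flux

$$
F=M_w^\varepsilon(\nabla\psi)+s'_w,\qquad w=w(\tau,y,W^\varepsilon),
$$

with respect to $W^\varepsilon$ and $\mu(d\tau,dz)=\varepsilon^{-1}\widetilde N(t_0+\varepsilon^2d\tau,dz)$. It exists by (T2) and vanishes off $D$ by uniqueness. By (3.1), Lemma 4 applies with $\Sigma\le CE|s'|^2$, uniformly in $\varepsilon$. Fix $L\ge4$, set $Z^\varepsilon=0$ before $t_0$, and put

$$
Z^\varepsilon(t_0+\varepsilon^2\tau,x_0+\varepsilon y)=\varepsilon\psi_L(\tau,y).
$$

For small $\varepsilon$ this has compact support in $(0,T)\times G$. In the original variables, $dZ^\varepsilon=(\operatorname{div}_xF_{L,1},F_{L,2},F_{L,3})$.

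Write $\Delta M=M(X+\widetilde Z^\varepsilon,u^\varepsilon)-M(X,u)$, and similarly $\Delta b$. Define

$$
e^\varepsilon-e=\big(\operatorname{div}(F_{L,1}-\Delta A)-\Delta b,\ F_{L,2}-\Delta\sigma,\ F_{L,3}-\Delta\theta\big).
$$

Then $\Gamma^{u,e}+Z^\varepsilon=\Gamma^{u^\varepsilon,e^\varepsilon}$. In the rescaled variables, $F_L$, $\Delta M$ and $\Delta b$ vanish outside $Q_L$. On $Q_L$,

$$
|F_L-\Delta M|\le|F_L-F|+\Lambda|\nabla\psi_L-\nabla\psi|+1_D|s'_w-s_w^\varepsilon|+\Lambda\varepsilon|\psi_L|,
$$

and $|\Delta b|\le C(\Pi^\varepsilon+|\nabla\psi_L|+\varepsilon|\psi_L|)$.

Thus $\Delta b$ has squared $L^2$ norm $O(\varepsilon^{n+2})$ in the original variables. It is supported in a ball of radius $\varepsilon L$. By Hölder's inequality and the Sobolev embedding on a fixed ball about $x_0$, its squared norm in $L^2(\Omega\times[0,T];V^*)$ is $o(\varepsilon^{n+2})$. Now (3.8) and (3.16) give (3.14) for all large $L$.

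*Step 3: the jumps disappear.* Let $\varphi$ be the cell solution with source $s'$, evaluated at $W^\varepsilon$. Since $W^\varepsilon$ is independent of $\mathcal F_{t_0}$, the joint law of $\varphi$, $w$ and the frozen data does not depend on $\varepsilon$. We claim that

$$
\|\psi-\varphi\|_{L^2(0,L^2;H^1(\mathbb R^n))}\to0\quad\text{in probability}.\tag{3.17}
$$

Put $F^0=M_w^0(\nabla\varphi)+s'_w$ and $S^\varepsilon=M_w^\varepsilon(\nabla\varphi)-M_w^0(\nabla\varphi)$. Then $E\iint|S^\varepsilon|^2\to0$. Indeed, (3.16) applies on $Q_\rho\cap\{|\nabla\varphi|\le\rho\}$. On the complement we use $|S^\varepsilon|\le2\Lambda|\nabla\varphi|$ and let $\rho\to\infty$.

Let $\mathcal Z_i=\{|z|>1/i\}$, and let $\varsigma$ be the first rescaled time at which $N$ has a mark in $\mathcal Z_i$. Then $P(\varsigma\le L^2)\le\varepsilon^2L^2\nu(\mathcal Z_i)$. On $[0,\varsigma]$, let $Y$ be $\psi-\varphi$ with the jump at $\varsigma$ removed. Its differential consists of the flux

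$$
\big(F_1-F_1^0,\ F_2-F_2^0,\ 1_{\mathcal Z_i^c}F_3\big)
$$

and the additional drift $-\varepsilon\int_{\mathcal Z_i}F_3\,\nu(dz)$.

Consider $M_w^\varepsilon(\nabla\psi)-M_w^\varepsilon(\nabla\varphi)$, with its third component restricted to $\mathcal Z_i^c$. It satisfies the hypotheses of (3.1) with $\eta=\nabla Y$, and it differs from the above flux by at most $|S^\varepsilon|+|1_{\mathcal Z_i^c}F_3^0|$. So (T1) and Gronwall's lemma yield

$$
\begin{aligned}
&\sup_{\tau\le L^2}E\|Y(\tau\wedge\varsigma)\|^2+E\int_0^{L^2\wedge\varsigma}\|\nabla Y\|^2d\tau\\
&\qquad\le C_LE\iint\Big(|S^\varepsilon|^2+|1_{\mathcal Z_i^c}F_3^0|^2+\varepsilon^2\nu(\mathcal Z_i)|F|^2\Big).
\end{aligned}
$$

Let $\varepsilon\to0$ and then $i\to\infty$. This proves (3.17).

*Step 4: the excess.* The terminal term in $I(Z^\varepsilon,u^\varepsilon)$ is zero. The other integrand differs from $1_DR_w^\varepsilon(\nabla\psi_L)$ by at most $C(\Pi+|\widetilde Z^\varepsilon|)|Z^\varepsilon|$. Hence

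$$
\varepsilon^{-n-2}I(Z^\varepsilon,u^\varepsilon)=E\iint_{Q_L}1_DR_w^\varepsilon(\nabla\psi_L)+O(\varepsilon).
$$

The function $|\nabla\psi_L-\nabla\varphi_L|$ is bounded in $L^2(\Omega\times Q_L)$ and tends to zero in measure by (3.17). It therefore tends to zero weakly. Since $\Pi^\varepsilon$ converges strongly, (3.4) allows us to replace $\psi_L$ by $\varphi_L$.

We may next replace $R^\varepsilon$ by $R^0$. On $\{|\nabla\varphi_L|\le\rho\}$ this follows from (3.16). On the complement the error is at most

$$
\max_j|R_j^\varepsilon(0)-R_j^0(0)|+C(\Pi^\varepsilon+\Pi^0)|\nabla\varphi_L|1_{\{|\nabla\varphi_L|>\rho\}},
$$

whose integral vanishes as $\varepsilon\to0$ and then $\rho\to\infty$. Thus

$$
\varepsilon^{-n-2}I(Z^\varepsilon,u^\varepsilon)\to E\Big[1_DE_W\iint R_w^0(\nabla\varphi_L)\Big].
$$

By (3.8) and (3.12), this limit differs from $E[1_D\mathcal R(t_0,x_0;s')]$ by at most

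$$
C(\log L)^{-1/4}E\big[1_D\Pi^0(1+|s'^\circ|^2)\big].
$$

The expectation is finite by the fourth moment hypothesis. Taking $L$ large proves (3.15). ∎

### 3.4 The maximum principle under partial information

For a control $u$ without forcing and a pattern, put

$$
\Omega(t,x)=\big\{E\big[|s^\circ(t,x)|^4\,\big|\,\mathcal E_t\big]<\infty\big\}.
$$

Recall that $s^\circ$ consists of the increments $A(X,v_j)-A(X,u)$ and $\sigma(X,v_j)-\sigma(X,u)$. This event has probability one if these increments have fourth moments, and it always has probability one if $\mathcal E_t=\mathcal F_t$. By (3.13), $E[\,|\mathcal R(t,x)|\mid\mathcal E_t]$ is finite on $\Omega(t,x)$ for almost every $(t,x)$.

**Theorem 6.** *Assume conditions 1–4 and fix a pattern.*

*(i) Let $\widehat u$ be optimal, and let $\mathcal R$ be its averaged excess (3.6). Then for almost every $(t,x)\in(0,T)\times G$,*

$$
E\big[\mathcal R(t,x)\,\big|\,\mathcal E_t\big]\le0\quad\text{a.s. on }\Omega(t,x).\tag{3.18}
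$$

*(ii) Let $u$ be any admissible control for which $\partial_XH(\cdot,u(t,x))$ and $\partial_\gamma g$ are Lipschitz in the state argument, uniformly in $(t,x,\omega)$. Then the excess is the exact first variation. That is, for almost every $(t_0,x_0)$ and every $D\in\mathcal E_{t_0}$ with $E[1_D|s^\circ(t_0,x_0)|^4]<\infty$,*

$$
\lim_{\varepsilon\to0}\frac{J(u^\varepsilon)-J(u)}{\varepsilon^{n+2}}=E\big[1_D\mathcal R(t_0,x_0)\big].
$$

The exceptional sets may depend on the pattern. The jump coefficient is absent from the cell equation and enters (3.18) through $H$.

**Proof of (i).** The symbols $X,\pi,s,\Pi$ refer to $(\widehat u,0)$. Fix an open set $G_0\Subset G$ and a number $\vartheta>0$.

*Step 1: penalization.* Let

$$
\mathcal K=L^2\big(\Omega\times[0,T]\times G_0,\ \Pi^2\,dP\,dt\,dx;\ \mathbb R^\ell\big).
$$

Let $\mathcal S\subset\mathcal K$ consist of the $\mathcal E_t$-predictable fields whose values are zero or standard unit vectors. It is closed and bounded. For $\chi\in\mathcal S$, let $u_\chi=v_j$ where $\chi$ is the $j$-th unit vector, and let $u_\chi=\widehat u$ elsewhere. These controls are admissible, and the $m(u_\chi)$ have a common $L^2$ majorant.

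By Lemma 1 and (T3), there are $\lambda_k\in\mathcal K$ and $\lambda_k'\in\mathcal Y$, of norm at most $k^{-2}$, such that

$$
\Phi_k(\chi,e)=J(u_\chi,e)-\vartheta\|\chi\|_{\mathcal K}^2-k\|e\|_{\mathcal Y}^2+(\lambda_k,\chi)_{\mathcal K}+(\lambda_k',e)_{\mathcal Y}
$$

attains its maximum over $\mathcal S\times\{\|e\|_{\mathcal Y}\le1\}$ at some $(\chi_k,e_k)$. Put $u_k=u_{\chi_k}$. Objects belonging to $(u_k,e_k)$ carry a superscript $k$.

By Lemma 1 and optimality, $J(u_k,e_k)\le J(\widehat u)+C\|e_k\|_{\mathcal Y}$. Comparison with $\Phi_k(0,0)$ gives

$$
\vartheta\|\chi_k\|_{\mathcal K}^2+k\|e_k\|_{\mathcal Y}^2\le C\|e_k\|_{\mathcal Y}+Ck^{-2}.
$$

Hence $\|e_k\|_{\mathcal Y}=O(1/k)$, $\chi_k\to0$ and $\pi^k\to\pi$.

*Step 2: an improved rate.* Compare with $\Phi_k(0,e_k)$, and use $J(u_k,0)\le J(\widehat u,0)$:

$$
\begin{aligned}
\vartheta\|\chi_k\|_{\mathcal K}^2&\le J(u_k,e_k)-J(\widehat u,e_k)+Ck^{-2}\\
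&\le\int_0^1\big\langle\pi^{u_k,\rho e_k}-\pi^{\widehat u,\rho e_k},e_k\big\rangle\,d\rho+Ck^{-2}.
\end{aligned}
$$

By Lemma 1(iii), both adjoints tend to $\pi$ uniformly in $\rho$. So the right-hand side is $o(1/k)$. On $G_0$ we have $|s^k-s|\le C(|X^k-X|+\Pi|\chi_k|)$. Together with (3.2), this gives

$$
kE\int_0^T\!\!\int_{G_0}|s^k-s|^2\le Ck\big(\|\chi_k\|_{\mathcal K}^2+\|e_k\|_{\mathcal Y}^2\big)\to0.\tag{3.19}
$$

*Step 3: needles in the penalized problem.* For large $k$, $e_k$ is interior to the unit ball. Therefore $\langle\pi^k,h\rangle=(2ke_k-\lambda_k',h)_{\mathcal Y}$ for all $h\in\mathcal Y$.

Apply Proposition 5 to $(u_k,e_k)$ at $(t,x)\in(0,T)\times G_0$. Take the source $s'=s(t,x)$ of the *original* optimum, and any $D\in\mathcal E_t$ with $E[1_D|s^\circ(t,x)|^4]<\infty$. The needle variation of $u_k$ has the form $u_{\chi^\varepsilon}$, where $\chi^\varepsilon\in\mathcal S$ differs from $\chi_k$ only on $Q^\varepsilon=(t,t+\varepsilon^2]\times(x+O_\varepsilon)$.

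Insert Lemma 1(ii) into $\Phi_k(\chi^\varepsilon,e^\varepsilon)\le\Phi_k(\chi_k,e_k)$. The terms linear in $e^\varepsilon-e_k$ cancel, and we are left with

$$
I^k(Z^\varepsilon,u_{\chi^\varepsilon})\le k\|e^\varepsilon-e_k\|_{\mathcal Y}^2+E\iint_{Q^\varepsilon}\Pi^2(\vartheta+2|\lambda_k|).
$$

Divide by $\varepsilon^{n+2}$, let $\varepsilon\to0$, and then let $\delta\to0$. Outside a null set of $(t,x)$ that is independent of $k$ and $D$, we obtain

$$
E\big[1_D\mathcal R^k(t,x;s)\big]\le CkE|s^k-s|^2+|Q|\,E\big[\Pi^2(\vartheta+2|\lambda_k|)\big],\tag{3.20}
$$

with all fields evaluated at $(t,x)$.

*Step 4: removal of the penalty.* By Steps 1 and 2 we can pass to a subsequence such that, for almost every $(t,x)$:

- $kE|s^k-s|^2\to0$, $E[\Pi^2|\lambda_k|]\to0$, and $\Pi^k\to\Pi$ in $L^2(\Omega)$;
- almost surely, $\chi_k=0$ eventually and $(X^k,p^k,\nabla p^k,q^k,r^k)\to(X,p,\nabla p,q,r)$.

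Then $M_j^k\to M_j$ and $R_j^k\to R_j$ pointwise. The cell solutions $\varphi^k$ and $\varphi$ have the same source $s$. By (T1), (3.1) and dominated convergence,

$$
\|\nabla\varphi^k-\nabla\varphi\|_W\le C\|M_w^k(\nabla\varphi)-M_w(\nabla\varphi)\|_W\to0 .
$$

By (3.12), (3.4) and dominated convergence, $\mathcal R^k(t,x;s)\to\mathcal R(t,x)$ almost surely. By (3.13) these variables are uniformly integrable on $D$. So (3.20) gives

$$
E[1_D\mathcal R(t,x)]\le\vartheta|Q|\,E\,\Pi(t,x)^2 .
$$

Let $\vartheta\to0$ and $G_0\uparrow G$ along sequences. Finally, for $i\in\mathbb N$ choose

$$
D=\big\{E[|s^\circ|^4\,|\,\mathcal E_t]\le i\big\}\cap\big\{E[\mathcal R\,|\,\mathcal E_t]>0\big\}.
$$

Each such event must be null, which proves (3.18).

**Proof of (ii).** Put $Y^\varepsilon=\Gamma^{u^\varepsilon,0}-\Gamma^{u,0}$. Then $J(u^\varepsilon)-J(u)=I(Y^\varepsilon,u^\varepsilon)$, and $\|Y^\varepsilon\|_*^2=O(\varepsilon^{n+2})$ by (3.2) and (3.16). Apply Proposition 5 with $e=0$, $s'=s(t_0,x_0)$ and $\delta\le1$. By (3.2) and (3.14), $\|Y^\varepsilon-Z^\varepsilon\|_*^2\le C\delta\varepsilon^{n+2}$ for small $\varepsilon$.

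The running integrands of $I(Y^\varepsilon,u^\varepsilon)$ and $I(Z^\varepsilon,u^\varepsilon)$ differ by at most

$$
C\big(\Pi1_{\{u^\varepsilon\ne u\}}+|\widetilde Y^\varepsilon|+|\widetilde Z^\varepsilon|\big)\,|\widetilde Y^\varepsilon-\widetilde Z^\varepsilon|.
$$

Here we used the additional Lipschitz hypothesis on $\{u^\varepsilon=u\}$. The terminal integrands satisfy the analogous bound without $\Pi$. So the two values of $I$ differ by at most $C\sqrt\delta\,\varepsilon^{n+2}$. Use (3.15) and let $\delta\to0$. ∎

Patterns of short duration give the explicit condition announced in the introduction.

**Corollary 7.** *Assume conditions 1–4, and let $M,b,f$ be $C^2$ in $\xi$. Let $\widehat u$ be optimal, $v\in U$ and $\eta\in\mathbb R^n\setminus\{0\}$. With derivatives taken at $(X,\widehat u)$, put*

$$
\mathsf P(\eta)=\frac{\partial_\xi^2H\,\eta\cdot\eta}{2\,\partial_\xi A\,\eta\cdot\eta-|\partial_\xi\sigma\,\eta|^2}.
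$$

*Then for almost every $(t,x)$, almost surely on the event $\Omega(t,x)$ formed with $v_1=v$,*

$$
E\Big[H(X,v)-H(X,\widehat u)+\tfrac12\mathsf P(\eta)\,|\sigma(X,v)-\sigma(X,\widehat u)|^2\;\Big|\;\mathcal E_t\Big]\le0.\tag{3.21}
$$

**Proof.** The denominator is at least $\kappa|\eta|^2$, so $|\mathsf P|\le C\Pi$. Take $w=1_{(0,h]\times O}$, where $h\le1$ and $O\subset O_1$ is a box. Call the corresponding excess $\mathcal R_h$. Freeze $(t,x,\omega)$ and write $s_1^\circ=(s_A,s_\sigma,0)$.

For $\beta\in C_c^\infty(\mathbb R^n)$ put $Y=\varphi-\beta\,s_\sigma\cdot W$. On $[0,h]$, its differential consists of the drift $s_A\cdot\nabla\beta$ and a flux $M_w(\nabla Y)^\circ+S$, where $|S|\le C(|\nabla\beta||W|+|1_O-\beta|)$. By (T1), (3.1) and Young's inequality,

$$
\sup_{\tau\le h}E_W\|Y(\tau)\|^2+E_W\int_0^h\|\nabla Y\|^2d\tau\le Ch\|1_O-\beta\|^2+C_\beta h^2 .
$$

Since $\beta$ is arbitrary,

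$$
E_W\|\varphi(h)-1_O\,s_\sigma\cdot W(h)\|^2+E_W\int_0^h\|\nabla\varphi\|^2d\tau=o(h).\tag{3.22}
$$

By (3.4), the interval $(0,h]$ contributes $h|O|R_1(0)+o(h)$ to $\mathcal R_h$.

The process $\varphi^h=h^{-1/2}\varphi(h+\cdot)$ has flux $M^h(\nabla\varphi^h)$, where $M^h(\xi)=h^{-1/2}M_0(\sqrt h\,\xi)^\circ$. Let $\bar\varphi$ be driven by the same Brownian increments, with flux $(\partial_\xi M\,\nabla\bar\varphi)^\circ$ and initial value $1_O\,s_\sigma\cdot W(h)/\sqrt h$. Its law does not depend on $h$. The maps $M^h$ have the same Lipschitz and parabolicity constants as $M_0$, and they converge pointwise to this linear map. Hence (T1), (3.1), (3.22) and dominated convergence give $\|\nabla\varphi^h-\nabla\bar\varphi\|_W\to0$. By (3.4) and Taylor's formula,

$$
\frac{\mathcal R_h}h\to|O|R_1(0)+\frac12E_W\iint\partial_\xi^2H\,\nabla\bar\varphi\cdot\nabla\bar\varphi .
$$

Let $\mathfrak F$ be the unitary Fourier transform. For each frequency $\xi$, $\mathfrak F\bar\varphi(\cdot,\xi)$ solves a scalar linear equation, and

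$$
E_W|\mathfrak F\bar\varphi(\tau,\xi)|^2=|s_\sigma|^2|\mathfrak F1_O(\xi)|^2\exp\big\{-\tau\big(2\,\partial_\xi A\,\xi\cdot\xi-|\partial_\xi\sigma\,\xi|^2\big)\big\}.
$$

Consequently

$$
\frac{\mathcal R_h}{h|O|}\to R_1(0)+\frac12|s_\sigma|^2\int\mathsf P(\xi)\,\frac{|\mathfrak F1_O(\xi)|^2}{|O|}\,d\xi .
$$

Now choose $O$ with one edge parallel to $\eta$, and let this edge shrink while the others stay fixed. Under the probability density $|\mathfrak F1_O|^2/|O|$, the direction of $\xi$ concentrates at $\pm\eta/|\eta|$. Since $\mathsf P$ is even, homogeneous of degree zero and continuous away from zero, the integral tends to $\mathsf P(\eta)$.

By (3.4) and (3.7), $|\mathcal R_h|\le Ch|O|(\Pi^2+\Pi|s^\circ|^2)$. We may therefore take both limits in (3.18) along sequences, by conditional dominated convergence. ∎

**Remark 8.** In the setting of Corollary 7, the correction may be dropped if $\sigma$ is uncontrolled or if $H$ is convex in $\xi$.

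Stationarity also follows. Let $U$ be an interval, and suppose that the $v$-derivatives of $M,b,f$ at $X(t,x)$ are continuous in $v$ and bounded by a random variable with a fourth moment. Apply (3.21) to rational $v$, and hence to rational-valued $\mathcal E_t$-measurable variables tending to $\widehat u$ from one side. Dividing by their distance to $\widehat u$ gives

$$
E[\partial_vH(X,\widehat u)\mid\mathcal E_t]\,(v-\widehat u)\le0,\qquad v\in U .
$$

At interior values of $\widehat u$ this is stationarity of the Hamiltonian as in [15], without integration over $G$.

## 4 Applications

Throughout this section $G=(0,1)$, $V=H^1(G)$ and $\Psi(\xi)=\sqrt{1+\xi^2}-1$.

### 4.1 On–off harvesting under partial information

Let $U=\{0,1\}$, and let $\mathcal E_t$ be arbitrary. Consider a harvesting model with a loss that depends on the density gradient:

$$
\begin{aligned}
d\Gamma={}&\big[\tfrac12\Gamma_{xx}+a\Gamma-\Psi(\Gamma_x)-u\big]dt+(\sigma_0\Gamma+\sigma_1u)\,dB\\
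&+\int\big(\theta_0(z)\Gamma+\theta_1(z)u\big)\widetilde N(dt,dz).
\end{aligned}
$$

Here $a,\sigma_0,\sigma_1$ are constants and $\theta_0,\theta_1\in L^2(\nu)$. Take $f=c(t,x)v$, with a bounded predictable price $c$, and $g=\gamma$. Conditions 1–4 hold and $s^\circ$ is bounded. Along an optimal control put

$$
S=E\Big[c-p+\sigma_1q+\int\theta_1r\,d\nu\;\Big|\;\mathcal E_t\Big],\qquad\Theta=\tfrac12\sigma_1^2\,E\big[p\,\Psi''(\Gamma_x)\,\big|\,\mathcal E_t\big].
$$

Corollary 7 shows that, almost everywhere, $\widehat u=1$ where $S>\Theta$ and $\widehat u=0$ where $S<-\Theta$. In particular, where $\Theta<0$ the switching function $S$ avoids the whole interval $(\Theta,-\Theta)$.

### 4.2 The correction cannot be omitted

From now on $U=[-1,1]$, $\mathcal E_t=\mathcal F_t$, $\Gamma(0)=0$, and we write $\mathsf m(u)=E\iint u^2$.

**Theorem 9.** *Consider the problem*

$$
d\Gamma=[\Gamma_{xx}-\Psi(\Gamma_x)]dt+u\,dB,\qquad f=cv^2,\qquad g=\gamma-\gamma^2 .
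$$

*For all sufficiently small $c>0$, the unique optimal control is $\widehat u=0$. At every point it is the strict minimizer of $v\mapsto H(X,v)$.*

**Proof.** For $u=0$ we have $\Gamma=0$, and $\pi=(1,0,0)$ satisfies (3.3). Thus $H(X,v)=cv^2$. For general $u$, integrating the equation over $G$ gives

$$
J(u)=c\,\mathsf m(u)-E\iint\Psi(\Gamma_x)-E\|\Gamma(T)\|^2.\tag{4.1}
$$

Let $dY=(Y_{xx}-Y)dt+u\,dB$, with $Y(0)=0$ and Neumann conditions. Stochastic maximal regularity [16, Theorem 1.1], applied to the Neumann operator $1-\partial_x^2$ on $L^4(G)$, states that

$$
E\int_0^T\|Y\|_{W^{1,4}}^4\,dt\le CE\iint u^4 .
$$

The difference $\Gamma-Y$ solves a pathwise heat equation with source $Y-\Psi(\Gamma_x)$. The function $\Psi$ is Lipschitz with $\Psi(0)=0$, and the heat semigroup maps $L^4$ to $W^{1,4}$ with norm $O(t^{-1/2})$. A contraction argument in $L^4(0,T;W^{1,4})$ with an exponential weight therefore gives

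$$
E\iint(\Gamma^4+\Gamma_x^4)\le C\,\mathsf m(u).\tag{4.2}
$$

By (T1),

$$
\mathsf m(u)=E\|\Gamma(T)\|^2+2E\iint\big(\Gamma_x^2+\Gamma\,\Psi(\Gamma_x)\big).
$$

Since $\xi^2=\Psi(\Psi+2)$ and $\Psi\le|\xi|$, for every $\rho>0$ we have

$$
\xi^2+|\gamma|\Psi(\xi)\le(2\rho+2)\Psi(\xi)+\rho^{-2}\big(\xi^4+|\gamma|^3|\xi|\big).
$$

Choose $\rho$ large and absorb the last term by (4.2). This gives

$$
\mathsf m(u)\le C_1\Big(E\|\Gamma(T)\|^2+E\iint\Psi(\Gamma_x)\Big),
$$

with $C_1$ independent of $u$ and $c$. By (4.1), $J(u)\le(c-1/C_1)\,\mathsf m(u)$. The theorem follows for $c<1/C_1$. ∎

### 4.3 Comparison with Peng's condition, and the growth hypothesis

**Example 10.** Let $b\in C_c^\infty(1,2)$ be nonnegative and not identically zero. Consider

$$
d\Gamma=[\Gamma_{xx}+b(\Gamma_x)]dt+u\,dB,\qquad f=-cv^2,\qquad g=\gamma,\qquad c>0.
$$

For $u=0$ we have $\Gamma=0$, $\pi=(1,0,0)$ and $H=-cv^2+b(\xi)$. The second state derivatives of $H$ and $g$ vanish along this trajectory, so Peng's second order adjoint is zero. Hence $u=0$ satisfies the stationarity condition. It also satisfies Peng's inequality and (3.21), both strictly for $v\neq0$.

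Now take $v_1=1$ and $w=1_Q$. If $k_\tau$ is the heat kernel, the cell solution has gradient

$$
\varphi_y(\tau,y)=\int_0^{\tau\wedge1}\big[k_{\tau-\rho}(y+1)-k_{\tau-\rho}(y-1)\big]dW(\rho).
$$

For almost every $(\tau,y)$ this is a nondegenerate Gaussian variable. Therefore

$$
\mathcal R=-2c+\iint E_W\,b(\varphi_y)>0
$$

for small $c$. Theorem 6 shows that $u=0$ is not optimal.

**Example 11.** The last inequality in condition 4 cannot be dropped. Let $\nu$ be a unit point mass, and consider

$$
d\Gamma=\Gamma_{xx}\,dt+\int u\,\widetilde N(dt,dz),\qquad f=\tfrac12v^2-2\xi^2,\qquad g=-\gamma^2 .
$$

All the other hypotheses hold. By (T1), $J(u)=-\frac12\mathsf m(u)$, so $\widehat u=0$ is optimal, with $\pi=0$. For $v_1=1$ and $w=1_Q$, however, the cell solution is zero and $\mathcal R=1>0$.
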